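# HOW MANY STATES MUST BE STORED TO COMPUTE A QUASI-STATIONARY DISTRIBUTION AT THE SQUARE ROOT RATE?

Claude

*Autonomous unpublished manuscript*

Keywords: Quasi-stationary distribution, Monte Carlo, memory, minimax rate.

**Abstract**

Monte Carlo methods for quasi-stationary distributions revive an absorbed Markov chain from states that they have stored. This paper determines how many stored states are needed for a mean square error of order $1/n$ after $n$ simulated transitions, uniformly over chains of any size with a given spectral gap in the supremum norm. The answer is $\frac12\log^*n+O(1)$, where $\log^*$ is the iterated logarithm. More precisely, with $k\ge7$ stored states the minimax mean square error lies between constant multiples of $n^{-1}\log^{(2k)}n$ and $n^{-1}\log^{(2k-13)}n$, where $\log^{(j)}$ is the $j$-fold logarithm. In particular, no fixed number of stored states suffices.

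2020 Mathematics Subject Classification: Primary 60J22; Secondary 65C05, 62C20

## 1. Introduction

Our question comes from a simulation method that physicists use for interacting particle systems, [7], and that appeared earlier in the language of urns, [1]. One runs a Markov chain until absorption, adds a ball to the bin of each state visited on this tour, and starts the next tour from a randomly chosen ball. The composition of the bins converges to the quasi-stationary distribution (see also [4, 5]). Blanchet, Glynn and Zheng, [6], stress two features of the method. It can be run on state spaces too large for linear algebra, and its Polyak-Ruppert variant converges at the square root rate whatever the spectral gap.

On a very large state space, however, almost every transition opens a new bin, whose configuration must be kept for future restarts. In practice one keeps a list of fixed length, [7], and accepts a bias. We ask how many states have to be kept, by this or any other method, if the square root rate is to survive.

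A Fleming-Viot system stores $k$ states and has bias $O(1/k)$, see [13], so this bound asks for $k$ of order $n^{1/2}$. The closest work concerns the reweighted, or lagged, estimators of diffusion Monte Carlo, [3], analyzed in [2] and recently in [8]. Their bias decays exponentially in a lag, which must be of order $\log n$ when there are few walkers. The fluctuation bounds in [8] deteriorate with the lag unless $k$ is large compared with it, so they do not give the square root rate with fewer than order $\log n$ walkers. In the other direction, [11] shows for a sampling problem that particle filters without look-ahead need a growing number of particles. We know of no earlier lower bound for our problem that covers all algorithms.

Our contributions are the following.

- We show that every algorithm with $k$ stored states has worst-case mean square error at least of order $n^{-1}\log^{(2k)}n$ (Theorem 3.1).
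- We construct an algorithm with mean square error $O(n^{-1}\log^{(2k-13)}n)$ (Section 4). Seven stored states give $O(n^{-1}\log n)$, and eight give $O(n^{-1}\log\log\log n)$.
- We deduce that $\frac12\log^*n+O(1)$ stored states are necessary and sufficient for the square root rate (Corollary 3.1).

The algorithm combines known devices: look-ahead importance sampling, [15, 17], depth-first splitting, [12], and corrections evaluated only occasionally, [16]. The information inequality in the lower bound is inspired by the conductance bounds for broadcasting on trees, [9], although our tree is grown adaptively.

Section 2 sets up the problem and Section 3 states the main result. Section 4 describes the algorithm. The proofs are in Section 5.

## 2. Quasi-stationary Expectations and Stored States: Basic Notions

Consider a Markov chain on $\{0,1,\dots,d\}$ with transition matrix $P$, where $0$ is absorbing, and let $\tau$ be the absorption time. The restriction $Q$ of $P$ to $\{1,\dots,d\}$ is irreducible, and $Q^t\to0$. A prime denotes transposition, $\mathbf e$ is the vector of ones, and $\mathbf e_x$ is the $x$-th basis vector. The Perron-Frobenius elements of $Q$ are given by
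$$\mu_*'Q=\lambda_*\mu_*',\qquad Qh=\lambda_*h,\qquad \mu_*'\mathbf e=\mu_*'h=1 .$$
We wish to estimate $\mu_*'f$ for a given $f$ with $\|f\|\le1$. Here $\|\cdot\|$ is the maximum norm, or the induced matrix norm. We put $\bar f=f-(\mu_*'f)\mathbf e$.

Fix $C\ge4$ and $\rho\in(0,1)$. The next condition is a form of the spectral gap that does not involve $d$. State $1$ is the starting state available to the user.

**Assumption 1.** *We have $\lambda_*\ge1/C$, $h(1)\ge1/C$, and*
$$\|\lambda_*^{-t}Q^t-h\mu_*'\|\le C\rho^t\qquad\text{for all }t\ge0. \tag{1}$$

**Definition 1.** A *$k$-register algorithm* is given $n,d,f,C,\rho$, but not $Q$. It has $k$ registers, each initially holding state $1$. It may copy one register into another, reset a register to state $1$, or take a *step*, which replaces the content $x$ of a register by a fresh sample from $P(x,\cdot)$. It sees every state produced, may randomize, and may base each decision on the whole history. After at most $n$ steps it returns an estimate $\hat\mu$.

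Thus the only restriction is that the chain can be continued from just $k$ states at a time. Define
$$R_k(n)=\inf\ \sup_{d,Q,f}E(\hat\mu-\mu_*'f)^2,$$
where the infimum is over $k$-register algorithms, $Q$ satisfies Assumption 1, and $\|f\|\le1$.

Let $\log^{(0)}n=n$ and $\log^{(j+1)}n=\max\{1,\log(\log^{(j)}n)\}$. Let $\log^*n$ be the least $j$ with $\log^{(j)}n=1$. Constants, including those in $O(\cdot)$, depend only on $C$ and $\rho$.

## 3. The Rate of Convergence with $k$ Stored States

**Theorem 3.1.** *There are constants $c_1,c_2>0$ such that, for all $n\ge1$,*
$$R_k(n)\ge c_1\frac{\log^{(2k)}n}{n}\quad(k\ge1),\qquad R_k(n)\le c_2\frac{\log^{(2k-13)}n}{n}\quad(k\ge7).$$

The constants do not depend on $k$. Along any sequence of pairs $(j,n)$, the quantity $\log^{(j)}n$ is bounded exactly when $\log^*n-j$ is bounded above. This gives the answer to our question.

**Corollary 3.1.** *We have $R_{k_n}(n)=O(1/n)$ if and only if $k_n-\frac12\log^*n$ is bounded below.*

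*Sketch of Proof of Theorem 3.1:* Sections 5.1 and 5.2 contain the full proof. Here we only explain why a register is worth two logarithms. By spending about $m$ steps examining a state before keeping it, one can make the chance of a bad choice exponentially small in $m$, and no smaller. A register updated in this way can follow the surviving chain to a depth exponential in $m$. At that depth the influence of its starting point is doubly exponentially small, so the starting point, kept in a second register, can be reused a doubly exponential number of times. This pays for a much longer examination when the second register is updated, and so on. □

Some remarks on the scope of the result are in order.

- Uniformity in $d$ is essential, since a small chain can simply be learned. Our hard examples have more than $n^2$ states.
- These examples have states where $h$ is nearly zero. We do not know whether the lower bound persists when $h$ is bounded below, as it is in [2].
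- Definition 1 does not allow a state to be rebuilt by replaying the simulator's random numbers, as in [14].
- We have not optimized the number 13 or the constants, which are large.

## 4. An Algorithm with Few Stored States

We may assume that $n$ exceeds a constant, because $R_k(n)\le1$.

### 4.1. A Pilot Estimate of the Eigenvalue

**Lemma 4.1.** *With one register and $n/3$ steps one can compute $\hat\lambda\ge1/C$ such that, with probability at least $1-1/n$,*
$$\lambda_*\le\hat\lambda\le\lambda_*\big(1+e^{-\sqrt{\log n}}\big). \tag{2}$$

In the analysis we condition on a value of $\hat\lambda$ satisfying (2), and write $\hat Q=Q/\hat\lambda$. Taking $t=0$ in (1) gives $\|h\|\le C+1$. Hence
$$\|\hat Q^t\|\le2C+1,\qquad \hat Q^t\mathbf e\le h+C\rho^t\mathbf e,\qquad\|\hat Q^t\bar f\|\le2C\rho^t. \tag{3}$$

### 4.2. Guided Tours

Let $\ell\ge2$, and let $s$ be the least positive integer with $2C\rho^s\le1/\ell$. The *score* of a state $y\ne0$ is the average of
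$$\sum_{t=0}^{s-1}\hat\lambda^{-t}I(\tau>t)+\ell\hat\lambda^{-s}I(\tau>s)$$
over $\nu$ independent tours from $y$, each stopped after $s$ steps. State $0$ has score $0$.

A *guided tour of length $\ell$* from $x$ starts with weight $W=1$ and makes $\ell$ moves. In each move it draws $\nu$ independent successors of the current state and computes their scores, whose average we call $\bar H$. If $\bar H=0$ it stops with $W=0$. Otherwise it moves to one successor, chosen with probability proportional to its score $H$, and multiplies $W$ by $\bar H/(\hat\lambda H)$. The output is the final state and weight $(Y,W)$. A guided tour of length $0$ returns $(x,1)$.

The choice can be made sequentially: the $i$-th successor replaces the one retained so far with probability $H_i/(H_1+\dots+H_i)$. So four registers suffice, for the current state, the retained successor, the successor being scored, and the tour from it.

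**Lemma 4.2.** *There are positive integer constants $B_0,p$, and a choice of $\nu=\nu(\ell)$, such that a guided tour of length $\ell\ge2$ takes at most $\ell^p$ steps and*
$$E(W\mathbf e_Y')=\hat Q^\ell(x,\cdot),\qquad E(W^2;W>B_0\ell)\le\rho^\ell .$$

Let $G=\sum_{t=t_0}^{t_1}\beta_t\hat Q^t$, with $\beta_t\ge0$, $\beta_1=0$ and $\sum\beta_t\le1$. A *direct estimate* of $G(x,\cdot)$ runs a guided tour of length $t$ with probability $\beta_t$ and returns $W\mathbf e_Y'$. With the remaining probability it returns zero. It is unbiased, and by Lemma 4.2 and (3),
$$EW^2=O\big((1+t_1)(h(x)+\rho^{t_0})\big). \tag{4}$$

### 4.3. Nested Routines

Let $\varphi(x)=\lceil A\log x\rceil$, where $A\log(1/\rho)=10(2p+6)$, and let $S_*$ be a large constant. Let $r$ be the least positive integer for which the $2r$-th iterate of $\varphi$ at $n$ is at most $S_*$, or let $r=k-6$ if this is smaller. Denote the first $2r$ iterates, in order, by
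$$D_r,\ S_r,\ D_{r-1},\ S_{r-1},\ \dots,\ D_1,\ S_1 ,$$
and put $D_0=0$. By the choice of $S_*$, all $2r$ iterates can be made as large as we wish. Let $\Phi_0=I$ and
$$\Psi_j=\frac1{D_j}\sum_{i=D_j+1}^{2D_j}\hat Q^{iS_j},\qquad\Phi_j=\Psi_j\Phi_{j-1}.$$

The level $j$ routine, started at $x$, produces a random row vector $Z$ with mean $\Phi_j(x,\cdot)$. Only the two numbers $Zf$ and $Z\mathbf e$ are actually accumulated. The level $0$ routine returns $\mathbf e_x'$. For $j\ge1$ we drop the index $j$ and use the following.

Notation:

- $B=B_0S$, $J=D^{2p+6}$, $K=S^{p+5}$ and $N=S^{2p+6}$.
- A *proposal* from $x$ runs a guided tour of length $S$. It yields $Y$ with probability $\min(W/B,1)$, and nothing otherwise. Its substochastic transition matrix is $M$.
- A *test* of $y$ makes a proposal from a copy of $y$, and is passed if this yields a state. The passing probability is $c(y)$, where $c=M\mathbf e$.
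- A *search* from $y$ makes proposals from $y$ and tests the states obtained, until one passes or $J$ proposals have been made.
- $q=Mc$, $\ w(y)=c(y)\sum_{i=0}^{J-1}(1-q(y))^i$, and $T=\operatorname{diag}(w)M$.
- $G_{2D+1}=0$, and $G_i=D^{-1}I(i>D)\Phi_{j-1}+\hat Q^SG_{i+1}$ for $0\le i\le2D$. Thus $G_0=\Phi_j$.

Successive searches move mass according to $T$ rather than $\hat Q^S$. The following random vector $\Delta_i(y)$ corrects for this. First repeat $J^3$ times: test $y$, and record $0$ if it fails and the number of proposals in a search from $y$ if it passes. The average $\hat w\in[0,J]$ of these records has mean $w(y)$. Keeping $\hat w$ fixed, let $\Delta_i(y)$ be the average of $J^3$ independent copies of
$$\big(W-\hat w\min(W/B,1)\big)\times\big(\text{a direct estimate of }G_{i+1}(Y,\cdot)\big),$$
where $(Y,W)$ is a guided tour of length $S$ from $y$. Then $E\Delta_i(y)=(\hat Q^S-T)G_{i+1}(y,\cdot)$.

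The level $j$ routine begins with $Z=0$ and a copy of $x$, which is the *particle* of generation $0$. A particle $y$ of generation $i$ is handled as follows, with fresh randomness throughout.

(a) If $i>D$, test $y$ $K$ times. If every test fails, add to $Z$ the average of $K$ direct estimates of $\Phi_{j-1}(y,\cdot)$, divided by $D$.

(b) If $i<2D$, then with probability $\pi=J^{-3}D^{-2p}$ add $\Delta_i(y)/\pi$ to $Z$.

(c) Test $y$ once more, and discard it if it fails. If it passes, it overwrites register $j$, the search that produced it ends, and the following is done.

- If $i>D$, test $y$ repeatedly until it passes or $K$ tests have been made, and let $\kappa$ be the number of these tests. Run the level $j-1$ routine $N\kappa$ times from $y$, and add the outputs, divided by $ND$, to $Z$.
- Then, if $i<2D$, start a search from $y$. The states it yields are the particles of generation $i+1$. Each is handled as soon as it appears, and its test in the search is the first test in (c).

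The routine stops when no particle is being handled and no search is in progress.

**Proposition 4.1.** *Let $n_j=\prod_{i=1}^jD_iN_i$, where $N_i=S_i^{2p+6}$. From any state $x$, the level $r$ routine uses $r+6$ registers, takes $O(n_r)$ steps on average, and satisfies*
$$EZ=\Phi_r(x,\cdot),\qquad\operatorname{Var}(Z\bar f)=O\big(S_1^{4p+16}/n_r\big).$$
*Moreover, its number of steps and $E(Z\mathbf e)^2$ are at most $(\log n)^{O(1)}$.*

### 4.4. The Estimator

After the pilot run, let $\bar Z$ be the average of $\lfloor\delta n/n_r\rfloor$ independent outputs of the level $r$ routine from state $1$. The constant $\delta>0$ is chosen so that this takes at most $n/6$ steps on average. Abandon the attempt if it would need more than $n/3$ steps or if $\bar Z\mathbf e<1/(2C)$, and in that case make one more attempt. Return $\bar Zf/\bar Z\mathbf e$ truncated to $[-1,1]$, or $0$ if both attempts are abandoned.

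## 5. Proofs of Main Results

### 5.1. Proof of Theorem 3.1: Upper Bound

#### 5.1.1. *The Pilot Run and Guided Tours*

*Proof of Lemma 4.1:* Let $t=\lceil(\log n)^{2/3}\rceil$. Run $\lfloor n/(3t+3)\rfloor$ tours from state $1$, each for at most $t+1$ steps. By Assumption 1, the probabilities of $\{\tau>t+1\}$ and $\{\tau>t\}$ are $n^{-o(1)}$, and their ratio is $\lambda_*(1+O(\rho^t))$. By Hoeffding's inequality, with probability at least $1-1/n$ both empirical frequencies are within $n^{-1/4}$ of their means. Their ratio then estimates $\lambda_*$ with relative error $o(e^{-\sqrt{\log n}})$. Multiply it by $1+\frac12e^{-\sqrt{\log n}}$, and use $1/C$ instead if the result is smaller than $1/C$ or undefined. □

*Proof of Lemma 4.2:* Given the successors $y_1,\dots,y_\nu$ and their scores, one move puts expected weight $1/(\nu\hat\lambda)$ on each $y_i\neq0$. So the mean matrix of a move is $\hat Q$, which proves unbiasedness.

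The score of $y\ne0$ lies in $[1,U]$, where $U=(s+\ell)C^s\le\ell^{O(1)}$. Its mean is $u(y)$, where
$$u=\sum_{t=0}^{s-1}\hat Q^t\mathbf e+\ell\hat Q^s\mathbf e,\qquad1\le u(y)=O(\ell).$$
Since $\hat\lambda\ge\lambda_*$, inequality (1) gives $\hat Q^{s+1}\mathbf e\le\hat Q^s\mathbf e+\mathbf e/\ell$. Therefore
$$\hat Qu-u=\hat Q^s\mathbf e-\mathbf e+\ell(\hat Q^{s+1}\mathbf e-\hat Q^s\mathbf e)\le\hat Q^s\mathbf e\le u/\ell .$$

Call a move from $z$ good if $\bar H\le Qu(z)+1/(C\ell)$ and each successor $y\ne0$ has score at least $u(y)-1/\ell$. A good move from $z$ to $y$ multiplies $W$ by at most
$$\frac{1+2/\ell}{1-1/\ell}\cdot\frac{u(z)}{u(y)} .$$
If all moves are good, the product telescopes, and $W\le4e^2u(x)\le B_0\ell$ for a suitable $B_0$. In any case $W\le(CU)^\ell$. By Hoeffding's inequality,
$$E(W^2;W>B_0\ell)\le(CU)^{2\ell}\,\ell(\nu+1)\exp\big(-2\nu/(C\ell U)^2\big).$$
This is at most $\rho^\ell$ for all $\ell\ge2$ when $\nu$ is a sufficiently large fixed power of $\ell$. The number of steps is at most $\ell\nu(1+\nu s)\le\ell^p$ for a suitable $p$. □

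#### 5.1.2. *Analysis of One Level*

Fix a level $j$. By the choice of $A$,
$$\rho^S\le J^{-10},\qquad\text{and}\qquad\rho^{D_{j-1}}\le K^{-4}\ \text{ if }j\ge2. \tag{5}$$
Since the iterates of $\varphi$ are large, induction shows that $\Phi_j$ is a convex combination of powers $\hat Q^t$ with $D_j\le t\le D_j^2$, and that $n_j\le D_j^2$. The powers occurring in $G_i$ are also at most $D_j^2$. Moreover $D_{j-1}^2\le S_j$ and $n_{j-1}\le S_j$, where $n_0=1$.

**Lemma 5.1.** *The following hold, uniformly in the state:*

*i) $\hat Q^S-BM$ is non-negative and has norm at most $\rho^S$;*

*ii) $Bc=h+O(\rho^S)$, $\ w\le B+O(J\rho^S)$, and $(B-w)^2c=O(B^3/J)$;*

*iii) $T^i\le(1+1/D)\hat Q^{iS}$ entrywise for $i\le2D$;*

*iv) $\hat Q^SG_i\bar f$ and $MG_i\bar f$ are $O(\rho^S)$.*

*Proof of Lemma 5.1:* Row $x$ of $\hat Q^S-BM$ is $E((W-B)_+\mathbf e_Y')$, so i) follows from Lemma 4.2. Part iv) follows from i) and (3).

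As $S=O(\log\log n)$, (2) gives $(\lambda_*/\hat\lambda)^S=1+O(\rho^S)$. By i) and (1), $Bc=h+O(\rho^S)$, and then $B^2q=BM(Bc)=h+O(\rho^S)$. Thus $c=Bq+O(\rho^S)$ and
$$w=B\big(1-(1-q)^J\big)+O(J\rho^S).$$
Together with $q(1-q)^J\le1/J$ and (5), this gives ii). Finally, $T\le(1+O(J^{-9}))\hat Q^S$ by i), ii) and (5), which gives iii). □

Call the amount added to $Z$ in (a), (b) and (c) on account of one particle its *contribution*. This excludes the contributions of later generations. Let $v_j(x)$ be the variance of $Z\bar f$, and $t_j(x)$ the expected number of steps, for the level $j$ routine from $x$. Thus $v_0=t_0=0$.

**Lemma 5.2.** *The contribution $X$ of a particle $y$ of generation $i$ has mean $(G_i-TG_{i+1})(y,\cdot)$, and*
$$E(X\bar f)^2\le I(i>D)\frac{v_{j-1}(y)}{ND^2}+O\Big(\frac{\eta}{D^2}\Big),\qquad\eta:=\frac{S^2}{K^2}+K^2\rho^{D_{j-1}} .$$
*Handling $y$, including the proposals made from it, takes on average at most $I(i>D)Nt_{j-1}(y)+O(KS^p)$ steps.*

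*Proof of Lemma 5.2:* We have $c(y)E\kappa=1-(1-c(y))^K$. So (a) and (c) together have mean $D^{-1}I(i>D)\Phi_{j-1}(y,\cdot)$. Adding the mean of (b) gives the first claim. In particular $E(X\bar f)=O(\rho^{D_{j-1}}/D+J\rho^S)$, whose square is $O(\eta/D^2)$. The three parts are independent, so it remains to bound their second moments.

By (4), the second moment of (a) is at most a constant times
$$D^{-2}(1-c(y))^K\big[S(h(y)+\rho^{D_{j-1}})/K+\rho^{2D_{j-1}}\big].$$
Lemma 5.1 ii) gives $(1-c)^Kh=O(S/K)$, so this is $O(\eta/D^2)$.

For (b), write $m=\min(W/B,1)$, so that $W-\hat wm=(B-\hat w)m+(W-B)_+$. Since $Em^2\le c(y)$ and $\operatorname{Var}\hat w\le1/J$,
$$E(W-\hat wm)^2\le2(B-w(y))^2c(y)+2/J+2\rho^S=O(B^3/J).$$
The direct estimate of $G_{i+1}\bar f$ has second moment $O(D^2)$. Given $\hat w$, the mean of $\Delta_i(y)\bar f$ is $O(J\rho^S)$ by Lemma 5.1 iv). So the second moment of (b) is
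$$\pi^{-1}O\big(D^2B^3J^{-4}+J^2\rho^{2S}\big)=O(D^{-3})=O(\eta/D^2).$$

Part (c) contributes nothing for $i\le D$. For $i>D$, conditioning on the tests bounds its second moment by $v_{j-1}(y)/(ND^2)+K^2\|\Phi_{j-1}\bar f\|^2/D^2$, as required.

As for the cost, (a) takes at most $2KS^p$ steps. Part (b) takes on average at most $\pi J^3[(2+2w(y))S^p+D^{2p}]=O(1)$. In (c) there are at most $K+1$ tests of $y$, on average at most $w(y)=O(S)$ proposals, and on average at most $I(i>D)N$ calls to level $j-1$. □

#### 5.1.3. *Combining the Levels and Final Argument*

*Proof of Proposition 4.1:* Each level owns one register, and all levels share six more. The largest demand occurs while computing $\hat w$, when we hold $y$, a state proposed from $y$, and the four registers of its test. The shared registers are all free when a lower level is called.

The $t$-th proposal of a search from $y$ is made with probability $(1-q(y))^{t-1}$, for $t\le J$. Hence the expected number of particles of generation $i$ at $y$ is $T^i(x,y)$. By Lemma 5.2,
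$$EZ=\sum_{i=0}^{2D}T^i(G_i-TG_{i+1})(x,\cdot)=\Phi_j(x,\cdot).$$

Write $Z=\sum_{t=0}^{2DJ}X_t$. Here $X_0$ is the contribution of the initial particle, and $X_t$ is that of the particle yielded by the $t$-th proposal in the searches of (c), or zero if there is none. For $t\ge1$, the conditional mean of $X_t\bar f$ given the past is zero or an entry of some $M(G_i-TG_{i+1})\bar f$. It is therefore $O(J\rho^S)$. So $Z\bar f$ is a constant plus a sum of martingale differences plus a term of size $O(DJ^2\rho^S)$, and
$$v_j(x)\le(1+1/D)\sum_tE(X_t\bar f)^2+O(D^3J^4\rho^{2S}).$$
Lemmas 5.1 iii) and 5.2 now yield
$$n_jv_j\le(1+1/D)^2\,\Psi_j(n_{j-1}v_{j-1})+O(Nn_{j-1}\eta),$$
$$t_j/n_j\le(1+1/D)\,\Psi_j(t_{j-1}/n_{j-1})+O(KS^p/N).$$
The second error term is $O(1/S_j)$. The first is $O(1/S_j)$ for $j\ge2$, by (5), and $O(S_1^{4p+16})$ for $j=1$.

We iterate these inequalities. Each product $\Psi_r\cdots\Psi_{j+1}$ is a convex combination of powers of $\hat Q$, so its norm is at most $2C+1$, however many factors it has. Also $\prod_j(1+1/D_j)^2$ and $\sum_j1/S_j$ are bounded. This gives the bounds on the variance and the mean cost.

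Finally, at level $j$ all numbers of repetitions, all coefficients, and the $L_2$ norms of all weights are at most $D_j^{O(1)}$. Since $\prod_jD_j\le D_r^2$, the last claim follows by induction and Minkowski's inequality. □

We can now prove the upper bound. By (1) and (2), $E\bar Z\mathbf e=h(1)+o(1)$. By Chebyshev's inequality and Proposition 4.1, an attempt is abandoned with probability at most $(\log n)^{O(1)}/n$. So the probability that (2) fails or both attempts are abandoned is $O(1/n)$. An accepted attempt has error at most $2C|\bar Z\bar f|$, and for an attempt run to completion
$$E(\bar Z\bar f)^2=O\big(S_1^{4p+16}/n+\rho^{2D_r}\big)=O\big(S_1^{4p+16}/n\big).$$

Choose $A_1\ge1$ with $A_1\ge A\log A_1+A+1$. By induction, the $i$-th iterate of $\varphi$ at $n$ is at most $A_1\log^{(i)}n$ for $i\le 2r$. Either $S_1\le S_*$ or $r=k-6$, so $S_1=O(\log^{(2k-12)}n)$. Hence $S_1^{4p+16}=O(\log^{(2k-13)}n)$, and the upper bound follows. □

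### 5.2. Proof of Theorem 3.1: Lower Bound

The notation of Section 4 is not used from here on. We first study an idealized chain with continuous hidden states, and pass to finite chains at the end.

#### 5.2.1. *An Idealized Chain*

Let $b=\lceil8/\rho\rceil$ and $\varepsilon_s=b^{-s^2}$, and fix an integer $L\ge1$. The letter $\xi$ denotes independent variables with density $g(x)=\frac{315}{256}(1-x^2)^4$ on $[-1,1]$. The logarithmic derivative $\psi(x)=-8x/(1-x^2)$ of $g$ satisfies $E\psi(\xi)^4<\infty$.

Every transient state has a sign $\sigma=\pm1$, which is the value of $f$. There are two *doomed* states, one of each sign. The others are *healthy* states $(y,\sigma)$, where $y=(y_1,\dots,y_L)$ and $|y_s|\le2\varepsilon_s$. For a parameter $\theta\in[-1/4,1/4]$, the transitions are as follows.

- A doomed state moves to each doomed state with probability $1/b$, and is absorbed otherwise.
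- A healthy state $(y,\sigma)$ is absorbed with probability $1/4$, and moves to each doomed state with probability $1/8$. With probability $1/2$ it moves to a healthy state $(\tilde y,\tilde\sigma)$. Here $\tilde y_s=y_{s+1}+\varepsilon_s\xi_s$, with $y_{L+1}=0$, and $\tilde\sigma$ is drawn independently with mean $\theta+y_1\in[-1/2,1/2]$.

The initial state is healthy, with sign $+1$ and random coordinates $y_s=\varepsilon_s\xi_s$. At each step the algorithm sees only the new sign, or that absorption occurred.

Thus only healthy states carry information on $\theta$. Moreover, all descendants of a state at distance $s\le L$ share a noise term that masks $\theta$. The algorithm must keep replacing its stored states, at the risk of replacing them by doomed ones.

Fix a deterministic $k$-register algorithm. We may assume that it takes exactly $n$ steps, none of them from state $0$. Each step creates a *vertex*, whose parent is the vertex from which the step was taken. The initial state is the root. Let $\mathcal F_i$ record the outcomes of the first $i$ steps, including the hidden information of which vertices are healthy. Let $\mathcal I(\theta)$ be the Fisher information of this record after $n$ steps.

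**Proposition 5.1.** *There is $L=L(n,k)$ such that $\sup_\theta\mathcal I(\theta)=O(n/\log^{(2k)}n)$ for every such algorithm.*

#### 5.2.2. *An Information Inequality on Adaptive Trees*

Name the vertices by words, so that the $m$-th step taken from $u$ creates $um$. Only finitely many words can occur. Attach independent variables $\xi_{u,s}$, $1\le s\le L$, to all of them in advance.

We arrange the pairs $(u,s)$, $0\le s\le L$, called *nodes*, in a second tree with an extra top node $*$. The predecessor of $(u,s)$ is $(\text{parent of }u,\,s+1)$, unless $u$ is the root or $s=L$, in which case it is $*$. Write $w^-$ for the predecessor of $w$. Put $z_*=\theta$. For $w=(u,s)$ put $z_w=z_{w^-}+\varepsilon_s\xi_w$ if $s\ge1$, and $z_w=z_{w^-}$ if $s=0$. Then the sign $\sigma_v$ of a healthy non-root vertex $v$ has mean $z_{(v,0)}$.

Suppose that each node $w=(u,s)$ with $s\ge1$ is *marked* at an $(\mathcal F_i)$-stopping time $\zeta_w\in\{0,\dots,n-1,\infty\}$. A vertex $v$ created at step $i$ is *screened* if some node $w$ above $(v,0)$ has $\zeta_w<i$. Let $U$ be the number of healthy non-root vertices that are not screened.

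**Lemma 5.3.** *For any marking rule,*
$$\mathcal I(\theta)\le4EU+\sum_{w=(u,s),\ s\ge1}\varepsilon_s^{-2}E\big(\psi(\xi_w)^2;\zeta_w<\infty\big).$$

*Proof of Lemma 5.3:* For $w=(v,0)$, let $\Lambda_w^i(z)=(1+\sigma_vz)/2$ if $v$ is a healthy vertex created in the first $i$ steps, and $\Lambda_w^i=1$ otherwise. For $w=(u,s)$ with $s\ge1$, let
$$\Lambda_w^i(z)=\int\prod_{c:\,c^-=w}\Lambda_c^i(z+\varepsilon_sx)\,g(x)\,dx .$$
These are polynomials in $z$, positive at all arguments that occur. Let $V_w^i$ be the derivative of $\log\Lambda_w^i$ at $z_{w^-}$.

Given all the $\xi$'s, the probability of a record of length $i$ is $\prod_v\Lambda^i_{(v,0)}(z_{(v,0)})$ times a factor that depends only on the record. Integrating out the variables strictly below a node $w$ replaces the corresponding terms by $\prod_{c^-=w}\Lambda_c^i(z_w)$. Taking $w=*$ gives $\mathcal I(\theta)=E(\sum_{c^-=*}V_c^n)^2$. The factorization has two further consequences, for any stopping time $\tau\le n$.

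First, condition on all variables not strictly below $w$, and let $c^-=w$. The process $V_c^i$ starts at zero. It changes only when a step creates a healthy $v$ with $(v,0)$ at or below $c$. Given the past and given that this happens, the new sign has conditional law $\Lambda_c^i(z_w)/\Lambda_c^{i-1}(z_w)$. These two probabilities add up to one for every value of $z_w$, so the increment of $V_c^i$ has conditional mean zero. The processes $V_c$ with $c^-=w$ are therefore martingales, no two of which move at the same step. Hence
$$E\Big(\sum_{c^-=w}V_c^\tau\Big)^2=\sum_{c^-=w}E(V_c^\tau)^2. \tag{6}$$

Second, let $w=(u,s)$ with $s\ge1$. Let $\mathcal G$ be generated by $\mathcal F_\tau$ and the variables neither at nor below $w$. Given $\mathcal G$, the density of $\xi_w$ is proportional to $g(x)\prod_{c^-=w}\Lambda_c^\tau(z_{w^-}+\varepsilon_sx)$. Differentiating under the integral and then integrating by parts, we obtain
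$$V_w^\tau=E\Big(\sum_{c^-=w}V_c^\tau\,\Big|\,\mathcal G\Big)=-\varepsilon_s^{-1}E\big(\psi(\xi_w)\mid\mathcal G\big). \tag{7}$$

Now let $\tau_w$ be the minimum of $n$ and the marking times of the nodes strictly above $w$. If $c^-=w$, then $\tau_c=\min(\tau_w,\zeta_w)$. Apply (7) with $\tau=\tau_w$, using the first expression on the $\mathcal F_{\tau_w}$-measurable event $\{\zeta_w\ge\tau_w\}$ and the second on its complement. Jensen's inequality and (6) give
$$E(V_w^{\tau_w})^2\le\sum_{c^-=w}E(V_c^{\tau_c})^2+\varepsilon_s^{-2}E\big(\psi(\xi_w)^2;\zeta_w<\infty\big).$$
Start from (6) at $w=*$ and apply this inequality repeatedly down the tree. For $w=(v,0)$ we have $|V_w^{\tau_w}|\le2$, and $V_w^{\tau_w}=0$ unless $v$ is counted in $U$. □

#### 5.2.3. *Time Scales and the Marking Rule*

For a positive integer $m_0$, define
$$L_j=m_j^2b^{m_j},\qquad m_{j+1}=L_jb^{8L_j^2}.$$
Suppose for now that $m_k\le n$, and take $L=L_{k-1}$. For $0\le j<k$, cut the $n$ steps into consecutive *$j$-windows* of length $m_j$, and into consecutive *$j$-groups* of length $L_j$. The last of each may be shorter. The whole run is the only $k$-window. These partitions are nested, because $m_j$ divides $L_j$ and $L_j$ divides $m_{j+1}$.

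Let $H_i$ be the set of non-root vertices in the registers just after step $i$, with $H_0=\emptyset$. A non-root vertex that has left the registers never returns. For a window $W=(\alpha,\beta]$, let $K(W)=H_\alpha\cap H_\beta$ be the set of vertices kept throughout $W$. Since $H_\beta$ contains the vertex just created, $|K(W)|\le k-1$.

The marking rule is as follows. For each $1\le l\le k$ and each $l$-window $(\alpha,\beta]$, at time $\alpha$ we mark all still unmarked nodes $(u,s)$ such that $1\le s\le L_{l-1}$ and $u$ is the root or one of the $l+1$ youngest members of $H_\alpha$.

For $j<k$, call a $j$-window $W=(\alpha,\beta]$ *exposed* if all nodes $(u,s)$ with $u\in K(W)$ and $1\le s\le L_j$ are marked by time $\alpha$.

**Lemma 5.4.** *Every step lies in an exposed $j$-window for some $j<k$.*

*Proof of Lemma 5.4:* Let $W_l=(\alpha_l,\beta_l]$ be the $l$-window containing the step, and put $K_l=K(W_l)$. Then $K_0\supseteq\dots\supseteq K_k=\emptyset$ and $|K_0|\le k-1$, so two consecutive sets coincide. Let $j$ be the largest index with $K_j=K_{j+1}$. Then $|K_l|\ge k-l$ for all $l>j$.

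Take $u\in K_j=K_{j+1}$, and let $l$ be the largest index with $u\in H_{\alpha_l}$. Then $j<l<k$, and $u$ was created after time $\alpha_{l+1}$. The set $H_{\alpha_l}$ has at most $k$ members. It contains $K_{l+1}$, which has at least $k-l-1$ members, all older than $u$. So $u$ is among the $l+1$ youngest members of $H_{\alpha_l}$. Its nodes with $1\le s\le L_{l-1}$ are thus marked by time $\alpha_l\le\alpha_j$, and $L_{l-1}\ge L_j$. □

**Lemma 5.5.** *We have $EU\le4n/m_0$.*

*Proof of Lemma 5.5:* Call an exposed window *wiped* if no healthy vertex is created in it. Suppose that the $j$-window $W=(\alpha,\beta]$ is wiped, and let $v$ be a healthy vertex created later in the same $j$-group. Let $u$ be the latest ancestor of $v$ that exists at time $\beta$. A step is taken from $u$ after time $\beta$, so $u$ is the root or belongs to $H_\beta$. As $u$ is healthy, it was not created in $W$. So it is the root or belongs to $K(W)$. Its distance $s$ from $v$ is at most $L_j$. Hence $(u,s)$ was marked by time $\alpha$, and $v$ is screened.

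Given $\mathcal F_\alpha$, whether $W$ is exposed is determined by the outcomes that the algorithm sees during $W$. From any transient state, each of the three visible outcomes occurs without creating a healthy vertex with probability at least $1/b$. So if some sequence of visible outcomes makes $W$ exposed, then $W$ is wiped with conditional probability at least $b^{-m_j}$. In all cases,
$$P(W\text{ exposed}\mid\mathcal F_\alpha)\le b^{m_j}P(W\text{ wiped}\mid\mathcal F_\alpha).$$

Multiply this by the indicator that no earlier $j$-window of the group is wiped, take expectations, and sum over the group. The expected number of exposed $j$-windows in a group, up to and including the first wiped one, is then at most $b^{m_j}$. There are at most $2n/L_j$ groups. By Lemma 5.4,
$$EU\le\sum_{j<k}\frac{2n}{L_j}\,m_jb^{m_j}=\sum_{j<k}\frac{2n}{m_j}\le\frac{4n}{m_0}.\qquad\square$$

*Proof of Proposition 5.1:* At most $2(l+2)n/m_l$ vertices are selected for marking at the starts of $l$-windows. Whether a word $u$ is ever created is independent of $\xi_{u,s}$. So for each $s$, the sum of $\psi(\xi_{u,s})^4$ over all vertices has mean $(n+1)E\psi(\xi)^4$. By the Cauchy-Schwarz inequality, the sum in Lemma 5.3 is at most a constant times
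$$\sum_{l=1}^kL_{l-1}\,b^{2L_{l-1}^2}\;n\Big(\frac{l+2}{m_l}\Big)^{1/2}\le n\sum_{l=1}^kL_{l-1}\,b^{-2L_{l-1}^2}\le\frac{2n}{m_0},$$
where we used $l+2\le L_{l-1}$. With Lemma 5.5, this shows that $\mathcal I(\theta)=O(n/m_0)$ whenever $m_k\le n$.

There is a constant $A\ge1$ with $m_{j+1}\le\exp\exp(Am_j)$. Put $x_j=\log^{(2k-2j)}n$. If $x_0$ exceeds a large constant, then $x_{j+1}=\exp\exp x_j$, and we take $m_0=\lfloor x_0/(2A)\rfloor$. Inductively,
$$m_{j+1}\le\exp\exp(x_j/2)\le x_{j+1}/(2A).$$
So $m_k\le n$ and $\mathcal I(\theta)=O(n/x_0)$. If $x_0$ is below that constant, take $L=1$ and mark nothing. Lemma 5.3 then gives $\mathcal I(\theta)\le4n=O(n/x_0)$. □

Give $\theta$ the prior density $4g(4\theta)$. It vanishes at $\pm1/4$ and has finite Fisher information $\mathcal I_0$. The van Trees inequality, [10], states that the Bayes mean square error of any estimator of $\theta$ is then at least $1/(E\,\mathcal I(\theta)+\mathcal I_0)$. Its regularity conditions hold, because the record takes finitely many values, with probabilities that are positive polynomials in $\theta$. Therefore
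$$E(\hat\theta-\theta)^2\ge c\,n^{-1}\log^{(2k)}n \tag{8}$$
for a constant $c>0$. By conditioning on the internal randomness, (8) also holds for randomized algorithms.

#### 5.2.4. *Reduction to Finite Irreducible Chains*

Keep $n$, $k$ and $L$ fixed. We modify the idealized chain in three ways.

*Rounding.* Round every variable $\varepsilon_s\xi$ to the nearest multiple of $\Delta$, where $0<\Delta\le\varepsilon_L$, and restrict $y$ to this grid. The bounds $|y_s|\le2\varepsilon_s$ are preserved and the chain is now finite. The law of the record changes by at most $nL\Delta$ in total variation.

Let $\Pi$ be the transition matrix on healthy states, conditioned on staying healthy. Shifting $\xi$ by $a$ changes its law by at most $g(0)|a|\le2|a|$ in total variation, and rounding commutes with shifts along the grid. So any two rows of $\Pi$ are within total variation distance
$$2\varepsilon_1+\sum_{s<L}8\varepsilon_{s+1}/\varepsilon_s\le4/b=:q\le\rho/2 .$$
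Let $\pi$ be the stationary law of $\Pi$, let $\nu$ be uniform on the doomed states, and put $\gamma=1/(2-2q)\le1$. For healthy $x$,
$$2^tQ^t(x,\cdot)=\Pi^t(x,\cdot)+\gamma(1-q^t)\nu',$$
while for doomed $x$ this row has total mass $q^t$. Hence $\lambda_*=1/2$ and $\mu_*=(\pi+\gamma\nu)/(1+\gamma)$. The vector $h$ equals $1+\gamma$ on healthy states and $0$ on doomed states, and
$$\|2^tQ^t-h\mu_*'\|\le3q^t. \tag{9}$$
By the symmetry of the noise, $\mu_*'f=\theta/(1+\gamma)$.

*Hiding the labels.* Attach to each state a tag in $\{1,\dots,J\}$, drawn uniformly afresh at every step. This preserves (9). Number the states uniformly at random, subject to the initial state being $1$ and the states of sign $+1$ receiving the odd numbers. Then $d$ and $f$ are non-random. A tag is repeated with probability at most $(n+1)^2/J$. Until this happens, each label seen is uniform among the unused labels of the appropriate parity. An algorithm that sees only signs can generate such labels by itself.

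*Irreducibility.* Replace $Q$ by the positive matrix $Q_\delta=(1-\delta)Q+\delta\,\mathbf e\mathbf e'/(2d)$. This alters a run with probability at most $n\delta$. By (9), $1$ is a simple eigenvalue of $2Q$, and the others have modulus at most $\rho/2$. So the Perron-Frobenius elements $\lambda_\delta,\mu_\delta,h_\delta$ of $Q_\delta$ converge to $1/2,\mu_*,h$ as $\delta\to0$. For small $\delta$,
$$\lambda_\delta^{-t}Q_\delta^t-h_\delta\mu_\delta'=\frac1{2\pi i}\oint_{|z|=\rho}z^t\,(zI-Q_\delta/\lambda_\delta)^{-1}dz .$$
The resolvent converges uniformly on the circle and, by compactness, uniformly in $\theta$. So the left side has norm at most $3q^t+o(1)\rho^t\le4\rho^t$ for all $t$. Thus $Q_\delta$ satisfies Assumption 1 for every $\theta$, every healthy initial state and every numbering.

Finally, take a $k$-register algorithm with worst-case mean square error $R$, and truncate its output to $[-1,1]$. Run it on the idealized chain, supplying simulated labels, and multiply its output by $1+\gamma$. Choose $\Delta$ small, then $J$ large, then $\delta$ small. The resulting estimator of $\theta$ has Bayes mean square error at most $4R$ plus an arbitrarily small amount. By (8), $R\ge(c/4)\,n^{-1}\log^{(2k)}n$. This completes the proof of Theorem 3.1. □
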